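# Approximating Any Point of the Multi-Antenna Gaussian Broadcast Capacity Region in Time Almost Linear in the Number of Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of delivering an arbitrary rate vector at minimum power over a Gaussian broadcast channel (BC) with $K$ users, $M$ transmit antennas, and $N$ antennas per receiver. Unlike the sum capacity problem, it has exponentially many constraints and requires a choice of encoding order. We express the minimum power as the value of a longest path in the cone of $M\times M$ positive semidefinite matrices, and show that this path can be found by divide and conquer. For every fixed $\delta>0$, a randomized algorithm returns a dirty-paper strategy that meets all rates with power within $\varepsilon$ of the minimum, using $K(W/\varepsilon)^{\delta}\,\mathrm{poly}(M,N)$ real arithmetic operations. Here $W$ bounds $K$, the signal-to-noise ratio, and the spread of the user gains. The time is thus almost linear in $K$ when the antenna numbers are fixed and $W$ and $1/\varepsilon$ are polynomial in $K$. Under a general position condition, the dependence on $1/\varepsilon$ is polylogarithmic.**

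***Index Terms*—Broadcast channel, capacity region, computational complexity, dirty-paper coding, duality, encoding order.**

## I. Introduction

Dirty-paper coding achieves the capacity region of the multiple-antenna Gaussian BC [17], and duality identifies this region with that of a multiple-access channel (MAC) under a sum power constraint [16]. Jindal, Rhee, Vishwanath, Jafar, and Goldsmith [6] used duality to compute the sum capacity by iterative water-filling. They were concerned with large user populations, and each of their iterations has cost linear in $K$. The sum rate is special, however. It does not depend on the encoding order, and maximizing it may leave most users unserved. To deliver prescribed rates $R=(R_1,\dots,R_K)$, one must solve

$$P^*=\min_{Q_i\succeq0}\ \sum_{i=1}^K\operatorname{Tr}Q_i\quad\text{subject to}\quad \sum_{i\in S}R_i\le\log\Big|I+\sum_{i\in S}H_i^\dagger Q_iH_i\Big|\ \ \text{for all }S. \tag{1}$$

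One must also find encoding orders, among $K!$ candidates, whose time-sharing achieves $R$.

The standard approach uses the polymatroid structure of the MAC [13] and searches over $K$ rate weights, solving a weighted sum rate problem at each step [7], [9]. A recent collection of solvers for these problems is given in [14]. With the ellipsoid method, the operation bound for this search is of order $K^4$, and the cutting plane method of [5] lowers it to order $K^3$. First-order methods have cheap iterations, but their guarantees are polynomial in $1/\varepsilon$. For known weights the problem is a chain of small blocks, a structure that admits nearly linear time solvers [3], but the chain depends on the unknown order. We know of no earlier bound below $K^3$ for solving (1) to arbitrary inverse-polynomial accuracy.

We prove that (1) can be solved, encoding orders included, in $K(W/\varepsilon)^\delta\,\mathrm{poly}(M,N)$ operations for every fixed $\delta>0$ (Theorem 4). The parameter $W$ is defined in (2). The algorithm is randomized, and the bound is on its total work. The degree of the polynomial depends on $\delta$ and is large, so this is a complexity result rather than a practical solver.

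The proof has three parts. First, we write $P^*$ as the value of an increasing path of $M\times M$ matrices. Each user is an obstacle that the path crosses once, and the crossing times determine the encoding order. This is a geometric form of Lagrange duality. The path plays the role of the enhanced channels in [17], and a related duality for weighted sum rates is studied in [18]. Second, we show that a nearly optimal path has nearly correct crossing times, with no dependence on the conditioning of the channel. Third, we cut the path at times near which little rate is crossed, in the spirit of the shifted dissections of [1], and solve the pieces recursively. The pieces are joined by a weighted version of the decomposable optimization theorem of [2], which we prove with the inscribed ellipsoids of [12].

Section II gives the model. Sections III and IV develop the path formulation and its stability. Sections V–VII describe the algorithm, and Section VIII analyzes its complexity. Section IX concludes.

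## II. System Model

User $i$ observes $y_i=H_ix+n_i$. The matrix $H_i\in\mathbb C^{N\times M}$ is fixed, nonzero, and known to all terminals, and $n_i$ is unit-variance white Gaussian noise. By [16], [17], the rate vector $R$ is achievable with total power $P$ if and only if $P\ge P^*$.

Given uplink covariances and a successive decoding order, the transformation of [16] produces downlink covariances with the same rates and no more power, in $K\,\mathrm{poly}(M,N)$ operations. A *strategy* is a list of time slots, each with a duration, an encoding order, and $K$ downlink covariances.

After scaling the input, we assume that a number $W\ge2$ is given with

$$K\le W,\qquad 1/W\le\|H_i\|^2\le1,\qquad P^*\le W. \tag{2}$$

The total rate is then at most $r\triangleq M\log(1+W)$.

We count real arithmetic operations. Logarithms and random draws have unit cost, and a Hermitian eigendecomposition has cost polynomial in its dimension. We use three standard facts.

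**F1** [4, Ch. 4]. Let a convex body in $\mathbb R^q$ be given by a membership test and by inner and outer balls with radius ratio at most $\Gamma$. A concave function bounded in absolute value by $\Gamma$ can be maximized over it to within $\eta$ using $\mathrm{poly}(q,\log(\Gamma/\eta))$ operations and evaluations. The evaluations need only polynomially many digits of accuracy. If a separation oracle is available, the center of the inner ball need not be known.

**F2** [8], [13]. For $B\succ0$ and $A_i\succeq0$, the function $S\mapsto\log|B+\sum_{i\in S}A_i|$ is submodular. For submodular $f$, the function $\tau\mapsto\int_0^\ell f(\{i:\tau_i>t\})\,dt$ is convex on $[0,\ell]^n$.

**F3** [11]. A submodular function on $n$ elements can be minimized with $\mathrm{poly}(n)$ operations and evaluations. For a rate vector in an $n$-user MAC polymatroid, this algorithm finds at most $n$ decoding orders whose time-sharing achieves at least those rates.

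*Notation:* Logarithms are natural, $|\cdot|$ is the determinant, and $R(S)=\sum_{i\in S}R_i$. The norm of a matrix is its operator norm. For $X\succ0$, let

$$\beta(X)\triangleq\operatorname{Tr}X-\log|X|-M\ \ge 0 .$$

## III. Minimum Power as a Longest Path

Call user $i$ *active* at a Hermitian matrix $\Sigma$ if $H_i\Sigma H_i^\dagger\prec I$. If $H_i\Sigma H_i^\dagger\preceq I$, then user $i$ is active at every $\Sigma'\prec\Sigma$.

A *segment problem* consists of a user set $\mathcal U$, a length $\ell$, a start $Y$, and a ceiling $Y'$. We require a known *margin* $\chi>0$ with

$$Y+\chi I\preceq Y',\qquad H_i(Y+\chi I)H_i^\dagger\preceq I\quad(i\in\mathcal U).$$

Let $\mathcal A(\Sigma)$ be the set of users in $\mathcal U$ active at $\Sigma$, and let $\rho(\Sigma)=R(\mathcal A(\Sigma))$.

A *path* is a continuous piecewise linear function $\Sigma(t)$ on $[0,\ell]$ with $\Sigma(0)=Y$ and $\Sigma(\ell)\preceq Y'$, whose right derivative satisfies $0\prec X(t)\preceq I$. We call $X$ its *velocity*. User $i$ is active up to an *exit time* $\tau_i$, which we set to $\ell$ if the user never exits. Always $H_i\Sigma(\tau_i)H_i^\dagger\preceq I$, and if $\tau_i<\ell$ the largest eigenvalue of this matrix is one. The value of the path is

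$$J(\Sigma)=\sum_{i\in\mathcal U}R_i\tau_i-\int_0^\ell\beta(X)\,dt=\int_0^\ell\big[\rho(\Sigma)-\beta(X)\big]dt .$$

Write $V=\sup J$, and call $V-J(\Sigma)$ the *gap* of the path.

For $Z\succeq0$ and $Q_i\succeq 0$, define

$$B(S)=I+Z+\sum_{i\in S}H_i^\dagger Q_iH_i,\qquad v=\max_{S\subseteq\mathcal U}\big[R(S)-\log|B(S)|\big],$$

$$\Psi(Z,Q)=\operatorname{Tr}Z(Y'-Y)+\sum_{i\in\mathcal U}\operatorname{Tr}Q_i(I-H_iYH_i^\dagger)+\ell v .$$

*Lemma 1:* We have $V=\max J=\min\Psi$. In particular, $V$ is concave in $(Y,Y')$. With $n$ users, a path with at most $n+1$ pieces and gap at most $\eta$ can be found in time polynomial in $n,M,N,r$ and the absolute logarithms of $\ell,\chi,\eta$.

*Proof:* For any path, put $B_t=B(\mathcal A(\Sigma(t)))$. Then

$$\beta(B_t^{1/2}XB_t^{1/2})=\beta(X)+\operatorname{Tr}(B_t-I)X-\log|B_t|.$$

Integration gives

$$\begin{aligned}\Psi-J={}&\int_0^\ell\beta(B_t^{1/2}XB_t^{1/2})\,dt+\int_0^\ell\big[v+\log|B_t|-\rho(\Sigma)\big]dt\\&+\operatorname{Tr}Z(Y'-\Sigma(\ell))+\sum_i\operatorname{Tr}Q_i\big(I-H_i\Sigma(\tau_i)H_i^\dagger\big).\end{aligned}\tag{3}$$

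Every term on the right is nonnegative, so $J\le\Psi$.

Now fix any $\tau\in[0,\ell]^n$. Let $D(\tau)$ be the maximum of $\sum R_i\tau_i-\int\beta(X)$ over paths that are linear between the times $\tau_i$ and satisfy $H_i\Sigma(\tau_i)H_i^\dagger\preceq I$. Their exit times are at least $\tau_i$, so a maximizer has $J\ge D(\tau)$.

This is a convex program in the velocities. With $x_0=\min(1,\chi/\ell)$, the constant velocity $x_0I$ is feasible and $x_0I/2$ is strictly feasible. The maximum of $-\beta(X)-\operatorname{Tr}(B-I)X$ is $-\log|B|$, attained at $X=B^{-1}\preceq I$. Hence Lagrange duality gives, with $S_t=\{i:\tau_i>t\}$,

$$D(\tau)=\min_{Z,Q}\Big\{\operatorname{Tr}Z(Y'-Y)+\sum_i\operatorname{Tr}Q_i(I-H_iYH_i^\dagger)+\int_0^\ell\big[R(S_t)-\log|B(S_t)|\big]dt\Big\}.$$

The expression in braces is continuous, convex in $(Z,Q)$, and concave in $\tau$ by F2. Its maximum over $\tau$ is $\Psi$, which is coercive. The minimax theorem yields $\max D=\min\Psi$. Concavity of $V$ follows because $\Psi$ is affine in $(Y,Y')$.

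Finally, $D$ is concave and

$$-\ell M\log(1/x_0)\le D(\tau)\le\ell r. \tag{4}$$

Mixing with the constant velocity $x_0I$ shows that the restriction $X\succeq\xi x_0I$, for $0<\xi<1/4$, loses at most $\xi\ell M\log(1/x_0)$. Thus F1 evaluates $D$, and a second use of F1 maximizes it. □

The *root problem* has all $K$ users, length $T=8W^3$, start $0$, ceiling $TI$, and margin one.

*Theorem 1:* The root problem has value $P^*$, and $(0,Q^*)$ minimizes its function $\Psi$ for every solution $Q^*$ of (1). Moreover,

$$P^*=\max\int\Big[M e^{\rho(\Sigma)/M}\,|\dot\Sigma|^{1/M}-\operatorname{Tr}\dot\Sigma\Big]dt, \tag{5}$$

where the maximum is over finite piecewise linear curves with $\Sigma(0)=0$ and $\dot\Sigma\succ0$.

*Proof:* Form $Q^\circ$ from $Q^*$ by giving each user one more unit of power along its strongest singular direction. Its total power is at most $2W$. It satisfies every nonempty constraint of (1) with slack at least

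$$\log\Big(1+\frac{1}{W(1+W)}\Big)\ge\frac1{4W^2}.$$

Take any $(Z,Q)$. The matrices $Q$ violate the constraints of (1) by at most $v'=v+\operatorname{Tr}Z\ge0$. Mixing them with $Q^\circ$, with weight $\min(1,4W^2v')$ on $Q^\circ$, restores feasibility. Therefore,

$$P^*\le\sum_i\operatorname{Tr}Q_i+Tv'=\Psi(Z,Q),$$

with equality at $(0,Q^*)$.

For (5), define $B_t$ from $(0,Q^*)$. Since $e^\rho\le|B_t|$, the arithmetic–geometric mean inequality bounds the integrand by $\operatorname{Tr}(B_t-I)\dot\Sigma$. Its integral is at most $\sum_i\operatorname{Tr}Q_i^*$. On an optimal root path, (3) gives $\log|\dot\Sigma|=-\rho$. The integrand is then $\rho-\beta(\dot\Sigma)$, and equality holds. □

For $M=1$, (5) is the familiar formula $P^*=\int_0^\infty(e^{\rho(z)}-1)\,dz$ for the degraded BC. In general, the users enter only through the function $\rho$.

## IV. Stability of the Optimal Path

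Fix a segment problem, a minimizer $(Z,Q)$ of $\Psi$, and an optimal path $\Sigma^*$ with velocity $X^*$ and exit times $\tau_i^*$. Define

$$F(\Sigma)=B(\mathcal A(\Sigma))^{-1}.$$

A larger $\Sigma$ leaves fewer users active, so $F$ is nondecreasing in the semidefinite order. This property drives the analysis.

By (3), $X^*=F(\Sigma^*)$ and $\log|X^*|=v-\rho(\Sigma^*)$. Consequently, for $t\le t'<\ell$,

$$X^*(t)\preceq X^*(t')\preceq e^{\rho(\Sigma^*(t))-\rho(\Sigma^*(t'))}X^*(t). \tag{6}$$

Indeed, the eigenvalues of $X^*(t)^{-1}X^*(t')$ are at least one, and their product is the exponential shown.

By (4), some $t$ has $\beta(X^*(t))\le r+M\log(1/x_0)$. Together with (6), this gives

$$X^*(t)\succeq x_1I\ \text{ for all }t,\qquad x_1\triangleq e^{-1-2r}x_0^M. \tag{7}$$

Extend $\Sigma^*$ past time $\ell$ by $\dot\Sigma^*=F(\Sigma^*)$, and set $\Sigma^*(t)=Y$ for $t<0$. For an arbitrary path, let

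$$e(t)=\big\|F(\Sigma(t))^{-1/2}X(t)F(\Sigma(t))^{-1/2}-I\big\| .$$

*Theorem 2:* Let a path have gap $g$, and let $h\ge\sqrt{2\ell g}+2g$. Then

$$\Sigma^*(t-h)\preceq\Sigma(t)\preceq\Sigma^*(t+h),\qquad|\tau_i-\tau_i^*|\le h .$$

Also, the integral of $e$ over any interval of length $u$ is at most $\sqrt{2ug}+2g$.

*Proof:* For $z>0$, we have $z-1-\log z\ge(z-1)^2/(2\max(1,z))$. Hence $e\le\sqrt{2\beta}+2\beta$, where $\beta$ denotes the first integrand in (3). The last claim follows from (3) and the Cauchy–Schwarz inequality.

For $\xi>0$, set $\phi(t)=\xi+\int_0^t(1+e)$. The difference $\Sigma^*(\phi(t))-\Sigma(t)$ is positive definite at $t=0$. As long as it is positive semidefinite, its derivative satisfies

$$(1+e)F(\Sigma^*(\phi))-X\succeq(1+e)F(\Sigma)-X\succeq0 .$$

It therefore stays positive definite.

Similarly, set $\psi(t)=-\xi+\int_0^t\max(0,1-e)$. The difference $\Sigma(t)-\Sigma^*(\psi(t))$ is positive definite for small $t>0$. As long as it is positive semidefinite, its derivative is at least $X-\max(0,1-e)F(\Sigma)\succeq0$.

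Let $\xi\to0$ and use $\int_0^\ell e\le h$. This proves the matrix inequalities, which imply the bound on exit times. □

## V. The Refinement Step

We now improve a nearly optimal path by solving shorter segment problems. Replacing $t,\Sigma,H_i$ by $t/\ell,\Sigma/\ell,\sqrt\ell H_i$ preserves velocities and divides $J$ by $\ell$. We may therefore take $\ell=1$ in this section.

Fix an integer $b\ge4$, and put

$$a=18b^2r,\qquad \alpha=\frac{c_1}{a^2},\qquad\omega=\frac{\alpha}{36br},\qquad s_0=\frac{c_2}{a^5}.$$

Here $c_1$ is a small absolute constant, and $c_2$ is an absolute constant that is small relative to $c_1^2$. Suppose that $\hat\Sigma$ has gap at most $s^2$, where $s\le s_0$. Let $\hat\tau_i$ be its exit times. Theorem 2 applies with $h=4s$. The step is as follows.

1) **Choose cut times.** For $k=1,\dots,b$, choose $\theta_k$ in the middle third of $[(k-1)/b,k/b]$ so that

$$R\{i:|\hat\tau_i-\theta_k|\le2\omega\}\le\alpha,\qquad R\{i:|\hat\tau_i-\theta_k|\le8h\}\le144brh. \tag{8}$$

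For a uniformly random choice, each left side has mean at most one third of its bound. A valid choice therefore exists, and a sweep through the sorted exit times finds one. Set $\theta_0=0$ and $\theta_{b+1}=1$.

2) **Partition the users.** Let $\mathcal Z_k=\{i:|\hat\tau_i-\theta_k|\le8h\}$. Put every other user in the set $\mathcal U_k$ for which $\theta_{k-1}<\hat\tau_i\le\theta_k$.

3) **Approximate the path near each cut.** Define

$$\bar X_k=\frac{\hat\Sigma(\theta_k+\omega/2)-\hat\Sigma(\theta_k-\omega/2)}{\omega},\qquad \|A\|_k=\|\bar X_k^{-1/2}A\bar X_k^{-1/2}\| .$$

Let $\mathcal D_k$ and $\mathcal D_k^+$ be the balls of radii $2h$ and $4h$ about $\hat\Sigma(\theta_k)$ in this norm. For $i\in\mathcal Z_k$, define the predicted exit time

$$\sigma_i(A)=\theta_k+\max\{t\in\mathbb R:\ H_i(A+t\bar X_k)H_i^\dagger\preceq I\}.$$

This function is concave and nonincreasing in $A$.

4) **Optimize the junctions.** Let $V_k(Y_{k-1},Y_k)$ be the value of the segment problem with users $\mathcal U_k$ and length $\theta_k-\theta_{k-1}$. Fix $Y_0=Y$ and $Y_{b+1}=Y'$. Over $Y_k\in\mathcal D_k$, maximize to within $s^2/32$ the concave function

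$$\sum_{k=1}^{b+1}\big[V_k(Y_{k-1},Y_k)+\theta_{k-1}R(\mathcal U_k)\big]+\sum_{k=1}^b\sum_{i\in\mathcal Z_k}R_i\sigma_i(Y_k). \tag{9}$$

5) **Join the pieces.** At the chosen junctions, find paths for the $b+1$ subproblems with total gap at most $s^2/32$. Output the path $\Sigma$ that starts at $Y$ and follows their velocities in turn.

*Theorem 3:* The output is a path with gap at most $s^2/4$. Moreover, for all $Y_k\in\mathcal D_k^+$, we have $Y\preceq Y_k\preceq Y'$ and $0\le\sigma_i(Y_k)\le1$, and the subproblems have margin $\min(\chi,hx_1)$.

*Proof:* Our constants ensure $\alpha\le0.01$ and $2h/\omega\le\alpha$. By (8) and Theorem 2, the users with $|\tau_i^*-\theta_k|\le\omega$ have total rate at most $\alpha$. By (6), $X^*$ varies by a factor of at most $e^\alpha$ on this interval. Theorem 2 also gives

$$(1-\alpha)X^*(\theta_k-\omega)\preceq\bar X_k\preceq(1+\alpha)X^*(\theta_k+\omega).$$

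Hence

$$\|X^*(t)-\bar X_k\|_k\le3\alpha\qquad\text{for }|t-\theta_k|\le\omega. \tag{10}$$

It follows that $\|\hat\Sigma(\theta_k)-\Sigma^*(\theta_k)\|_k\le1.03h$. Thus $\Sigma^*(\theta_k)\in\mathcal D_k$, and every $Y_k\in\mathcal D_k^+$ satisfies

$$\Sigma^*(\theta_k-6h)\preceq Y_k\preceq\Sigma^*(\theta_k+6h).$$

A user outside $\mathcal Z_k$ has $|\tau_i^*-\theta_k|>7h$, with $\tau_i^*$ and $\hat\tau_i$ on the same side of $\theta_k$. With (7), this proves the claims about the junctions and margins.

For $i\in\mathcal Z_k$, any Hermitian $A$, and any path with $\tau_i<1$, we have

$$|\sigma_i(A)-\tau_i|\le\|\Sigma(\tau_i)-A-(\tau_i-\theta_k)\bar X_k\|_k. \tag{11}$$

To see this, call the right side $\zeta$. The matrix $\Sigma(\tau_i)$ lies between $A+(\tau_i-\theta_k-\zeta)\bar X_k$ and $A+(\tau_i-\theta_k+\zeta)\bar X_k$, and $H_i\Sigma(\tau_i)H_i^\dagger$ has largest eigenvalue one.

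Apply (11) to $\Sigma^*$, for which $|\tau_i^*-\theta_k|\le9h$. By (10),

$$|\sigma_i(\Sigma^*(\theta_k))-\tau_i^*|\le27\alpha h,\qquad|\sigma_i(Y_k)-\tau_i^*|\le6h\quad(Y_k\in\mathcal D_k^+). \tag{12}$$

In particular, $\sigma_i(Y_k)\in[0,1]$.

Let $m=\sum_kR(\mathcal Z_k)$. By (8), $m\le32as\le1/8$. Taking $Y_k=\Sigma^*(\theta_k)$ and using the restrictions of $\Sigma^*$ shows that the maximum of (9) is at least $V-27\alpha hm$.

Now consider the output $\Sigma$, with exit times $\tau_i$ and gap $g$. By induction on $k$, it lies below the $k$th subproblem path throughout that path's interval, and $\Sigma(\theta_k)\preceq Y_k$. It is therefore a valid path. Each user in $\mathcal U_k$ exits no earlier than $\theta_{k-1}$ plus its exit time in the subproblem. Comparing $J(\Sigma)$ with (9) gives

$$g\le s^2/16+m(27\alpha h+E),\qquad E\triangleq\max\Big(0,\ \max_k\max_{i\in\mathcal Z_k}[\sigma_i(Y_k)-\tau_i]\Big). \tag{13}$$

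We estimate $E$ twice. All constants implied below are absolute. Put $h'=\sqrt{2g}+2g$. Theorem 2 and (12) give $E\le6h+h'$. Since $mh'\le g/2+2m^2$, (13) implies

$$g=O(a^2s^2),\qquad h'=O(as).$$

Consequently, every $i\in\mathcal Z_k$ has $|\tau_i-\theta_k|\le u$, where $u=9h+h'=O(as)$ and $u+h'\le\omega$. For $|t-\theta_k|\le u$, monotonicity places $F(\Sigma(t))$ between $X^*(t-h')$ and $X^*(t+h')$. By (10),

$$\|X(t)-\bar X_k\|_k\le3\alpha+2e(t).$$

Use $\sigma_i(Y_k)\le\sigma_i(\Sigma(\theta_k))$, then (11), and then the last claim of Theorem 2. This gives the sharper estimate

$$E=O\big(\alpha u+\sqrt{ug}+g\big)=O\big(\alpha as+(as)^{3/2}\big).$$

Substitution into (13) yields

$$g\le s^2\Big[\tfrac1{16}+O\big(\alpha a^2+\sqrt{a^5s}\big)\Big]\le s^2\Big[\tfrac1{16}+O(c_1+\sqrt{c_2})\Big]\le\frac{s^2}4 .\qquad\square$$

## VI. Recursive Algorithm

A standard cutting plane method for (9) would evaluate every subproblem on the order of $b$ times, which would destroy the benefit of the recursion. The following lemma avoids this. It is proved in Appendix I.

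*Lemma 2:* Let $\mathcal D$ be the unit operator-norm ball of Hermitian $M\times M$ matrices. Let $f_1,\dots,f_p$ be convex on $2\mathcal D\times2\mathcal D$ and bounded there in absolute value by $\Gamma\ge1$. Let $w_k\ge1$ satisfy $\sum_kw_k\le2p$, let $0<\eta\le1$, and put $L=\log(2p\Gamma M/\eta)$. Then

$$\sum_{k=1}^pf_k(y_{k-1},y_k),\qquad y_k\in\mathcal D,\quad y_0=y_p,$$

can be minimized to within $\eta$ using $q_k$ evaluations of $f_k$, where

$$\sum_kw_kq_k\le p\cdot\mathrm{poly}(M,L).$$

Each evaluation needs $\mathrm{poly}(M,L)$ digits of accuracy. The remaining work is $\mathrm{poly}(p,M,L)$.

We apply this to the negative of (9), with $p=b+1$ and an affine map from each $\mathcal D_k$ onto $\mathcal D$. The variable $y_0=y_p$ is unused. If the $k$th term involves $n_k$ of the $n$ users, we take $w_k=1+pn_k/n$. Then

$$\sum_kq_k(n_k+1)\le(n+p)\,\mathrm{poly}(M,L). \tag{14}$$

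Let $n_0=6M^2$. The following procedure, *Algorithm 1*, solves a segment problem to gap $\eta$.

1) Remove all users active at $Y+\ell I$. They never exit on any path, so they contribute a constant. Let $n$ users remain, and denote their set again by $\mathcal U$.

2) If $n\le\max(b+1,n_0)$, apply Lemma 1 and stop.

3) Draw $n'$ users independently, with probabilities proportional to their rates. Give each draw rate $R(\mathcal U)/n'$ and merge repeated draws. Solve this sampled problem to gap $\ell s_0^2/2$ by Lemma 1.

4) Apply the refinement step with $s=s_0,s_0/2,\dots$ until the guaranteed gap is at most $\eta$. Use Lemma 2 for (9), and use Algorithm 1 for all subproblem values and paths.

Step 3 is the uniform sampling argument of [15]. The set $\mathcal A(\Sigma)$ is determined by the signs of the leading principal minors of the matrices $I-H_i\Sigma H_i^\dagger$. These are at most $KN$ polynomials of degree at most $N$ in $M^2$ real variables, so they have at most $(O(KN^2))^{M^2}$ sign patterns [10]. Take

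$$n'=O\big(r^2s_0^{-4}\,[M^2\log(2KN)+\log(1/\pi)]\big).$$

By Hoeffding's inequality and a union bound, with probability at least $1-\pi$ the sampled function $\rho$ is within $s_0^2/4$ of the true one everywhere. The value of every path then changes by at most $\ell s_0^2/4$. Step 3 thus gives a true gap of at most $\ell s_0^2$, and Theorem 3 shows that Step 4 is correct.

To bound the depth, call the channel *$\gamma$-separated*, for $0<\gamma\le1$, if for every $0\preceq Y\preceq8TI$ at most $n_0$ users satisfy

$$|\lambda_{\max}(H_iYH_i^\dagger)-1|\le\gamma .$$

The factor eight leaves room to double $W$ later.

In a recursion started at the root, every start satisfies $0\preceq Y\preceq TI$ by Theorem 3. A user that survives Step 1 has $1-\ell\le\lambda_{\max}(H_iYH_i^\dagger)<1$. On a $\gamma$-separated channel, every call with $\ell\le\gamma$ therefore stops at Step 2. Each level multiplies the length by at most $2/b$, so the depth is at most

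$$\Big\lceil\frac{\log(T/\gamma)}{\log(b/2)}\Big\rceil. \tag{15}$$

Appendix II shows that a small random change of the gains makes any channel separated.

## VII. Recovering the Transmission Strategy

We now convert a root path into a strategy. Assume that the channel is $\gamma$-separated, and set

$$\xi=\frac{\varepsilon}{64KW},\qquad h=\frac{\xi\gamma}{16K}.$$

*Algorithm 2* has four steps.

1) **Find the order.** Solve the root problem to gap $h^2/(16T)$, so that Theorem 2 holds with this $h$. Sort the resulting exit times and split the list wherever consecutive times differ by more than $\gamma/(2K)$. Call the groups $\mathcal G_1,\dots,\mathcal G_C$, in increasing order of exit time.

Since $X^*\succeq I/(1+W)$, all users exit the optimal path before time $T$. Within a group, optimal exit times differ by at most $\gamma$. Since $X^*\preceq I$, separation shows that each group has at most $n_0$ users.

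2) **Estimate the interference.** Let

$$B_j=I+\sum_{i\in\mathcal G_j\cup\dots\cup\mathcal G_C}H_i^\dagger Q_i^*H_i,\qquad B_{C+1}=I.$$

Consider the interval free of computed exit times that precedes $\mathcal G_j$. For $j=1$, it starts at zero and has length at least one. At distance more than $h$ from its ends, $X^*=B_j^{-1}$. Trim $2h$ from each end, take the difference quotient of the computed path, and invert it. By Theorem 2, the result satisfies

$$(1-\xi)B_j\preceq\hat B_j\preceq(1+\xi)B_j.$$

Put $\tilde B_j=(1+4\xi)^{C+1-j}\hat B_j$ and $\tilde B_{C+1}=I$.

3) **Solve each group separately.** Minimize $\sum_{i\in\mathcal G_j}\operatorname{Tr}Q_i$, to within $\varepsilon/(4K)$, subject to

$$R(S)\le\log\frac{|\tilde B_{j+1}+\sum_{i\in S}H_i^\dagger Q_iH_i|}{|\tilde B_{j+1}|}\quad(S\subseteq\mathcal G_j),\qquad\tilde B_{j+1}+\sum_{i\in\mathcal G_j}H_i^\dagger Q_iH_i\preceq\tilde B_j. \tag{16}$$

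By (3), the constraint of (1) for $\mathcal G_{j+1}\cup\dots\cup\mathcal G_C$ is tight at $Q^*$. Thus $Q^*$ satisfies (16) with $B$ in place of $\tilde B$. With $\kappa=(1+4\xi)^{C-j}$, we have

$$\tilde B_{j+1}\preceq\kappa(1+\xi)B_{j+1},\qquad\tilde B_j\succeq\kappa(1+2\xi)B_j.$$

Hence $\kappa(1+\xi)Q^*$ is feasible for (16). It remains feasible when any matrix between $0$ and $\xi I/n_0$ is added to each covariance. F1, with separation by F3, therefore solves each group problem in polynomial time. The total power is at most

$$(1+4\xi)^KP^*+\varepsilon/4\le P^*+\varepsilon/2.$$

4) **Schedule the orders.** Decode the groups in the order $1,\dots,C$. By backward induction in (16), the noise plus interference seen by $\mathcal G_j$ is at most $\tilde B_{j+1}$. F3 gives a time-sharing of at most $n_0$ orders within $\mathcal G_j$ that achieves its rates.

All groups can use common slots of durations $n_0^{-1}(1-1/n_0)^{l-1}$, $l=1,2,\dots$. Before slot $l$, each group has unscheduled time $(1-1/n_0)^{l-1}$, divided among at most $n_0$ orders. One of those orders can thus fill the slot. Stop after $q$ slots, and apply the transformation of [16] in each slot.

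The unscheduled time is at most $e^{-q/n_0}$. Each user therefore loses at most $2re^{-q/n_0}$ in rate, a loss that we will compensate in advance.

## VIII. Complexity Analysis

*Theorem 4:* For every $\delta>0$, there are a constant $c$ and a randomized algorithm with the following property. Given an instance satisfying (2) and $0<\varepsilon<1$, with probability at least $1-1/W$ it returns a dirty-paper strategy with rates at least $R$, power at most $P^*+\varepsilon$, and $O(M^2\log(MW/\varepsilon))$ slots. Its number of operations is at most

$$cK(W/\varepsilon)^\delta(MN)^c. \tag{17}$$

If the channel is known to be $\gamma$-separated, the bound can be replaced by

$$cK(W/\gamma)^\delta\big(MN\log(2W/\varepsilon)\big)^c. \tag{18}$$

*Proof:* First increase every rate by $\varepsilon/(16W^4)$. Mixing $Q^*$ with the point $Q^\circ$ from Theorem 1 shows that this costs at most $\varepsilon/4$ in power. The increase covers the scheduling loss for $q=O(M^2\log(MW/\varepsilon))$. We double $W$ so that (2) continues to hold.

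Suppose that the channel is $\gamma$-separated. Take $b=4+\lceil(W/\gamma)^{\delta'}\rceil$, where $\delta'>0$ is fixed below. By (15), the recursion has constant depth. Let $G$ denote any quantity bounded by a polynomial in $M,N,\log(2W/(\gamma\varepsilon))$, with the polynomial depending only on $\delta'$.

At the root, the absolute logarithms of the length, margin, and required accuracy are at most $G$. By (4), (7), Theorem 3, and Lemma 2, these quantities grow at most polynomially from one level to the next. They are therefore at most $G$ in every call, and each call performs at most $G$ refinement steps.

A path for $n$ users has $O_{\delta'}(n+1)$ pieces. Indeed, a call recurses only when $n>b+1$, in which case $\sum_k(n_k+1)\le2n$. Each exit time is found by binary search over the pieces and an eigenvalue computation. Computing a path's value, choosing the cuts, and partitioning the users thus take $G(n+1)$ operations.

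Direct solutions, sampled problems, and the internal work of Lemma 2 each cost at most $Gb^{c_0}$, where $c_0$ is an *absolute* constant. Suppose that calls at depth $j+1$ cost at most $(n+1)t_{j+1}$. By (14), calls at depth $j$ cost at most $(n+1)t_j$, with

$$t_j\le G\,(b^{c_0}+t_{j+1}).$$

Since the depth is constant, the root costs at most $KGb^{c_0}$. The rest of Algorithm 2 costs $KG$. Take $\delta'=\delta/(2c_0)$, and absorb the powers of $\log(1/\gamma)$ into $\gamma^{-\delta/2}$. This proves (18).

Choose the sampling failure probability $\pi$ to be $1/(2W)$ divided by the bound on the number of calls. Then $\log(1/\pi)\le G$. Fresh samples are used in each call, so all calls succeed with probability at least $1-1/(2W)$. We halt the algorithm if it exceeds its operation bound.

For an arbitrary channel, replace $H_i$ by $\sqrt{z_i}H_i$, where the $z_i$ are independent and uniform on $[1-\varepsilon/(16W),1]$. Here $W$ is the original parameter. This raises the minimum power by at most another $\varepsilon/4$, and (2) still holds with $2W$. By Appendix II, the new channel is $\gamma$-separated with $1/\gamma=(W/\varepsilon)^{O(1)}$, except with probability at most $1/(2W)$.

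Uplink covariances $Q_i$ for the new channel give covariances $z_iQ_i$ for the original channel, with identical rates and no more power. We make this substitution before transforming to the downlink. Applying (18) with a smaller exponent proves (17). □

The rates and power of a returned strategy can be checked within the same bound. For any budget $P\le W$, the algorithm therefore distinguishes rate vectors achievable with power $P-\varepsilon$ from those not achievable with power $P$, without a prior bound on $P^*$.

## IX. Conclusion

The linear scaling that sum power iterative water-filling attains per iteration, and for the sum rate, holds up to an arbitrarily small exponent for the total work at any point of the capacity region. This requires only a fixed number of antennas and polynomial bounds on the signal-to-noise ratio, gain spread, and inverse accuracy. The order of the users is encoded by one path of $M\times M$ matrices, and a monotone differential equation makes that path stable enough to be computed in pieces. We leave open whether $K\,\mathrm{poly}(M,N,\log(W/\varepsilon))$ operations suffice for every channel, and whether a practical algorithm can attain a comparable guarantee.

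## Appendix I
## Proof of Lemma 2

The idea of querying only a term whose inner and outer approximations disagree is due to [2]. We need weights and approximate value oracles, so we give a full proof.

Identify Hermitian matrices with $\mathbb R^d$, $d=M^2$, under the Frobenius norm $\|\cdot\|_2$. On $\mathcal D\times\mathcal D$, the subgradients of $f_k$ have norm at most $\Lambda=2\Gamma$. Define

$$f_k^*(s)=\max_{z\in\mathcal D\times\mathcal D}[\langle s,z\rangle-f_k(z)].$$

Then $f_k(x)=\max_{\|s\|_2\le\Lambda}[\langle s,x\rangle-f_k^*(s)]$ on $\mathcal D\times\mathcal D$.

One use of F1 gives an affine minorant of $f_k^*$ that is nearly tight at a specified point. It has the form $\langle\cdot,z\rangle-t$ with $t\ge f_k(z)$. Two nested uses give a nearly tight affine minorant of $f_k$ with slope at most $\Lambda$. For tolerance $\eta/(16p)$, each construction takes $\mathrm{poly}(M,L)$ evaluations of $f_k$.

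Maintain models $m_k\le f_k$ and $m_k^*\le f_k^*$, each the maximum of the minorants found so far. Initially both equal $-\Gamma$. With cyclic indices, write

$$x_k=(y_{k-1},y_k),\qquad s_k=(\nu_{k-1},-\nu_k),\qquad y_k\in\mathcal D,\quad\|\nu_k\|_2\le\Lambda. \tag{19}$$

Note that $\sum_k\langle x_k,s_k\rangle=0$. Put

$$\mathrm{LB}=\min_y\sum_km_k(x_k),\qquad\mathrm{UB}=-\min_\nu\sum_km_k^*(s_k).$$

Clearly LB is a lower bound on the optimum. By the minimax theorem, UB is the minimum of

$$\sum_kt_k+\Lambda\sum_k\|z_{k+1}^{(1)}-z_k^{(2)}\|_2$$

over convex combinations $(z_k,t_k)$ of the stored pairs, where $z_k=(z_k^{(1)},z_k^{(2)})$. By convexity and the Lipschitz bound, $y_k=z_k^{(2)}$ has objective at most UB.

Solving these explicit convex programs to sufficient accuracy thus either gives an $\eta$-optimal point or certifies $\mathrm{UB}-\mathrm{LB}>\eta/2$. In the latter case, we perform the following round.

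Consider ellipsoids $E_k$ and $E_k^*$ contained in the epigraphs of $m_k$ and $m_k^*$, respectively, and in the cube $[-10\Gamma M,10\Gamma M]^{2d+1}$. Require their centers $(x_k,u_k)$ and $(s_k,v_k)$ to satisfy (19) and

$$\sum_k(u_k+v_k)\le-\eta/4 .$$

Let $\Phi$ be the maximum of $\sum_kw_k(\log\operatorname{vol}E_k+\log\operatorname{vol}E_k^*)$ over such families. This is an explicit convex program. Raising the minimizers of the models by $\eta/(8p)$ gives a feasible family of balls of radius $e^{-O(L)}$. Hence $|\Phi|=O(pdL)$ in every round.

Compute a family within $\mu$ of optimal, where $\mu=\Theta(d^{-2})$ is specified below. For some $k$,

$$u_k+v_k\le\langle x_k,s_k\rangle-\frac\eta{4p}\le f_k(x_k)+f_k^*(s_k)-\frac\eta{4p}.$$

Add nearly tight minorants of $f_k$ at $x_k$ and of $f_k^*$ at $s_k$. At least one of the two centers is now outside its model's epigraph. Only $f_k$ has been evaluated.

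It remains to show that $\Phi$ decreases. We use the following geometric fact in dimension $q=2d+1$. The convex hull of two ellipsoids $E,E'$ contains an ellipsoid centered at the midpoint of their centers, with volume at least $\sqrt{\operatorname{vol}E\operatorname{vol}E'}$. If the center of $E$ is outside $E'$, this volume can be increased by a factor $e^\mu$, with $\mu=\Theta(q^{-2})$.

To prove it, normalize $E$ to a unit ball, and let $E'$ have semiaxes $a_j$. Their Minkowski average contains an ellipsoid with semiaxes $(1+a_j)/2$. This gives the first claim. It also gives the second if some $|a_j-1|>\vartheta\triangleq1/(10q)$.

Otherwise, both ellipsoids contain balls of radius $1-\vartheta$, whose centers are at least that far apart. The convex hull of these balls contains an ellipsoid centered at the midpoint, with one semiaxis $\tfrac32(1-\vartheta)$ and all others $1-\vartheta$. The volume ratio is then at least

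$$\tfrac32(1-\vartheta)^q(1+\vartheta)^{-q/2}>1.2 .$$

Apply this fact to the computed family and an optimal family for the next round, of value $\Phi'$. The resulting midpoint family is feasible for the current round. Therefore,

$$\Phi\ge\tfrac12(\Phi-\mu+\Phi')+w_k\mu,\qquad\text{so}\qquad\Phi'\le\Phi-w_k\mu .$$

The weights of the terms queried over all rounds thus sum to $O(pd^3L)$. This also bounds the number of rounds and stored minorants, and proves the lemma. □

## Appendix II
## Separation of Channels With Random Gains

Suppose that, conditionally on the matrices $H_i/\|H_i\|$, the variables $\log\|H_i\|^2$ are independent with densities at most $\varphi\ge1$. Let

$$\gamma\le\min\{(8K\varphi)^{-2},\ (24T)^{-1}\}.$$

We show that the probability that all $\|H_i\|\le1$ and the channel is not $\gamma$-separated is at most $\gamma$.

The set $0\preceq Y\preceq8TI$ has an operator-norm $\gamma$-net with at most $(24T/\gamma)^{M^2}\le\gamma^{-2M^2}$ points. If all $\|H_i\|\le1$ and separation fails, then at some net point at least $n_0$ users satisfy

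$$|\lambda_{\max}(H_iYH_i^\dagger)-1|\le2\gamma.$$

For a fixed net point, these events are conditionally independent. Each has probability at most

$$\varphi\log\frac{1+2\gamma}{1-2\gamma}\le8\varphi\gamma.$$

A union bound gives total probability at most

$$\gamma^{-2M^2}(8K\varphi\gamma)^{6M^2}\le\gamma^{M^2}\le\gamma .$$

The perturbation in Theorem 4 has $\varphi=16W/\varepsilon$. If the gains are already random with $\varphi=W^{O(1)}$, as under independent log-normal shadowing of fixed variance, no perturbation is needed. In that case (18) applies with $1/\gamma=W^{O(1)}$, except with probability at most $\gamma$.
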